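# Feature Normalization Makes Every Stable Equilibrium of Centered Non-contrastive Learning Globally Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-contrastive learning trains an encoder to agree on two augmented views, with no negative examples to keep the features apart. Bao argued that the feature normalization in the cosine loss prevents collapse. That analysis takes a linear encoder, replaces the feature norm by a constant, and leaves open what is learned. We answer this question for arbitrary nonlinear encoders, trained on jointly Gaussian views with the cosine loss, a centered target and no predictor. If the output dimension and the number of nearly tied leading canonical correlations exceed a constant, then every second-order stable equilibrium is a global minimizer. The minimizer is unique up to symmetry. It is high-dimensional, depends only on the leading canonical variates, and is nearly linear in them. In Bao's isotropic data model it is exactly uniform on a sphere, and the gradient flow in function space reaches it from every normalized full-rank linear initialization, at a rate that improves with weight decay. Without per-sample normalization, the same dynamics generically collapses to rank one.

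## 1 Introduction

Methods such as BYOL [2] and SimSiam [3] learn representations from positive pairs alone. Their objective rewards agreement and contains no visible force that spreads the features. Tian, Chen and Ganguli [4] studied why training nevertheless avoids collapse, using a linear model and the L2 loss. Practical implementations normalize each feature vector first. Bao [1] brought this step into the analysis and concluded that normalization itself opposes collapse.

Three questions remain open in [1]: what happens with a nonlinear encoder, what the dynamics learns, and where its solutions go. Non-collapse there also means only that some eigenvalue stays away from zero, which allows a one-dimensional representation. A full account of normalization should say which states training can end in.

We give such an account in a setting that isolates normalization. The encoder is any measurable function. There is no predictor and no variance, covariance or uniformity penalty. The target is centered, since otherwise constants minimize the loss. For the linear encoder of [1], centering is automatic.

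The mechanism is as follows. Linear functions of Gaussian data have the highest agreement between views. Normalizing a linear feature $Lx$ adds a nonlinear part, whose size is governed by
$$\operatorname{Var}|Lx|^2=2\|L^\top L\|_{\mathrm F}^2 .$$
At fixed $\|L\|_{\mathrm F}$, this is small only if the variance is spread over many directions. The repulsive force therefore comes from the fluctuation of the feature norm, which the proportional limit of [1] discards.

The difficulty is that this force is weak, while the problem is nonconvex and infinite-dimensional. For anisotropic data there is not even an explicit candidate for the optimum. We derive the dynamics and the estimates that overcome this in §4. We then show that every stable equilibrium is globally optimal and describe it (§5.1), prove convergence of the flow (§5.2), and compare with the unnormalized dynamics (§5.3).

## 2 Related work

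Most dynamical analyses of non-contrastive learning use the L2 loss. Ponce et al. [6] study the equilibria of the linear model without several assumptions of [4]. Arbel, Terver and Ponce [7] treat nonlinear encoders with a regularized linear predictor. They find stable equilibria aligned with canonical correlation subspaces, and find that collapsed equilibria can be stable too. For the cosine loss, [1] and [5] derive eigenvalue dynamics with a predictor aligned to the features. Centering of the target is used in DINO [8], and its role in SimSiam is examined empirically in [9].

Results on what nonlinear encoders learn usually concern global optima and build the spread of the features into the objective. Wang and Isola [10] split the contrastive loss into alignment and uniformity, and SPHERE-JEPA [12] enforces uniformity by a regularizer. Klindt, LeCun and Balestriero [11] prove linear recovery of isotropic Gaussian latents at the global optimum, with the embedding constrained to be Gaussian. Here uniformity is a conclusion, and it holds at every stable equilibrium.

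For isotropic data and mean-zero encoders, our objective is sphere-valued Gaussian noise stability. Hwang et al. [13] conjectured that a normalized coordinate projection is its global maximizer, and Heilman [14] proved this for three outputs and small correlation. The global part of our Corollary 1 is a large-dimension case of that statement. Our subject is the classification of all stable points, with unequal correlations. The translation argument in Lemma 1 is adapted from [13] and from Heilman and Tarter [15].

Finally, the objective is an infinite-dimensional Burer–Monteiro problem [16]. Rank-deficient second-order points of such problems are optimal [17], and all second-order points are optimal up to a relative error $O(1/h)$ [20]. Lemmas 1 and 2 use both ideas. General exact guarantees need $h$ of the order of the square root of the number of constraints [18, 19], and here there is one constraint per input. Our final comparison direction is related to the aligned directions of [21], and our convergence proof follows Arimoto's entropy argument [22].

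## 3 Model and loss functions

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. Let $[m]=\{1,\dots,m\}$ and $x_{[m]}=(x_1,\dots,x_m)$. For functions of a standard Gaussian vector, $\|\psi\|_p=(\mathbb E|\psi|^p)^{1/p}$ and $\langle\psi,\chi\rangle=\mathbb E[\psi^\top\chi]$. Scalar operators act on vector-valued functions componentwise. Pointwise statements hold almost everywhere.

**Model.** An anchor $x_0\sim\mathcal N(0,\Sigma_0)$ in $\mathbb R^d$ generates two conditionally independent views from $\mathcal N(x_0,\Sigma_{\rm aug})$. Both covariances are positive definite. After a linear change of variables, the views $x,x'$ are standard Gaussian with
$$\mathbb E[x'x^\top]=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad 1>\lambda_1\ge\dots\ge\lambda_d>0 .$$
The $\lambda_j$ are the canonical correlations. We write $\lambda=\lambda_1$. The *isotropic model* of [1] is $\Lambda=(1+\sigma^2)^{-1}I$.

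The encoder is a measurable map $F:\mathbb R^d\to\mathbb R^h\setminus\{0\}$ with $h\ge2$. Its normalized output is $f=F/|F|$. We put $n=\min(d,h)$. Since $F$ is arbitrary, the model also covers views observed through any injective measurable map.

**Loss functions.** With $\mathrm{SG}$ denoting the stop gradient, the centered cosine loss is
$$\mathcal L_{\cos}(F)=-\mathbb E\big[f(x)^\top\mathrm{SG}\big(f(x')-\mathbb Ef\big)\big].$$
We add the weight decay $\frac\rho2\|F\|_2^2$ with $\rho\ge0$. For $F(x)=\Phi x$ this is $\frac\rho2\|\Phi\|_{\mathrm F}^2$. Define
$$T\psi(x)=\mathbb E[\psi(x')\mid x],\qquad K\psi=T\psi-\mathbb E\psi,\qquad J(f)=\langle f,Kf\rangle .$$
The value of the loss is $-J(f)$.

## 4 Non-contrastive dynamics in function space

Proofs for this section and the next are in §B. The $L^2$ gradient flow is
$$\dot F=\frac{Kf-\mu f}{|F|}-\rho F,\qquad \mu=f^\top Kf. \tag{1}$$
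The first term is orthogonal to $F$, so $|F_t|=e^{-\rho t}|F_0|$ and
$$\dot f=e^{2\rho t}|F_0|^{-2}(Kf-\mu f). \tag{2}$$
As with other scale-invariant losses [23], weight decay only changes the clock. Collapse must therefore be measured on $f$.

Let $S_f\psi=\mu\psi-K\psi$. Call $v$ *tangent* if $v^\top f=0$ pointwise. For bounded tangent $v$,
$$J\Big(\frac{f+tv}{|f+tv|}\Big)=J(f)+2t\langle v,Kf\rangle-t^2\langle v,S_fv\rangle+O(t^3). \tag{3}$$

**Definition 1.** A map $f$ with $|f|=1$ is an *equilibrium* if $S_ff=0$. It is *stable* if, in addition, $\langle v,S_fv\rangle\ge0$ for every tangent $v\in L^2$.

Every local minimizer of the loss is stable. At an equilibrium that is not stable, the loss has a direction of strictly negative curvature.

**Assumption 1 (Bounded augmentation).** All $\lambda_j$ lie in $[\tau,1-\tau]$ for a fixed $\tau>0$.

**Assumption 2 (Nearly tied leading correlations).** The number
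$$N=\max\{m\le n:\ \lambda_m\ge\lambda_1-1/m\}$$
is at least a sufficiently large constant $N_0(\tau)$.

In the isotropic model $N=\min(d,h)$. More generally, $N\to\infty$ as $d,h\to\infty$ whenever the spectrum of $\Lambda$ has a limiting distribution and $\lambda_1$ tends to the right edge of its support. No spectral gap is required.

We write $\varepsilon=N^{-1/2}$. Constants $c,C>0$ depend only on $\tau$ and on any moment exponent $p$ in the statement. An estimate involving $p$ holds once $N$ is large in terms of $\tau$ and $p$. Only finitely many exponents are used in the theorems.

Stability has the following two consequences.

**Lemma 1.** *Let $f$ be stable. Then $\mu=|Kf|>0$ and $J(f)\ge\lambda-3\varepsilon^2$. After an orthogonal change of the input that commutes with $\Lambda$, the map $f$ depends only on $x_{[n]}$.*

**Lemma 2.** *Let $f$ be stable. For every unit vector $e\in\mathbb R^h$ and every vector-valued $\psi\in L^4$,*
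$$\langle\psi,S_f\psi\rangle\ge-10\,\|\psi\|_4^2\,\|e^\top f\|_4^2 .$$

In view of Lemma 1, the rest of this section takes place on $\mathbb R^n$. We construct a candidate optimum among encoders whose $j$th output has the sign of $x_j$. Let $\mathcal P_j$ be the space of scalar functions that are odd in $x_j$ and even in every other coordinate. Put
$$\mathcal C=\{u:\mathbb R^n\to\mathbb R^n:\ |u|\le1,\ u_j\in\mathcal P_j,\ x_ju_j\ge0\text{ for all }j\}.$$

**Lemma 3.** *The functional $J$ attains its maximum on $\mathcal C$. Every maximizer $u$ satisfies $|u|=1$ and $Ku=Tu=\nu u$, where $0<\nu\le1$ and $\nu$ is even in every coordinate. Moreover, $S_u=\nu-K$ is positive semidefinite on each $\mathcal P_j$.*

Fix such a $u$. The sign structure keeps its normalizer $\nu$ from being small too often.

**Lemma 4.** *Let $L=\mathbb E[ux^\top]=\operatorname{diag}(\ell_1,\dots,\ell_n)$. Under Assumptions 1 and 2,*
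$$\|u-Lx\|_p+\|\nu-\lambda\|_p+\|L^2\|_{\mathrm F}\le C\varepsilon,\qquad \|1/\nu\|_p\le C .$$

Write $\|\psi\|_\nu^2=\mathbb E[\nu|\psi|^2]$. Lemma 4 and Hölder's inequality give
$$\|\psi\|_{3/2}\le\|\nu^{-1/2}\|_6\|\psi\|_\nu\le C\|\psi\|_\nu. \tag{4}$$

**Lemma 5.** *Under Assumptions 1 and 2, there are functions $\phi_j\in\mathcal P_j$ and numbers $\theta_j\in(0,1]$, $a_j\ge0$ with the following properties.*

(a) *$K\phi_j=\theta_j\nu\phi_j$, $\ u_j=a_j\phi_j$, and $|\theta_j-\lambda_j/\lambda|+\|\phi_j-x_j\|_p\le C\varepsilon$.*

(b) *If $r\in L^2$ and $\mathbb E[\nu r\phi_j]=0$ for all $j$, then $\langle r,S_ur\rangle\ge c\|r\|_\nu^2$.*

(c) *Let $\phi=(\phi_1,\dots,\phi_n)$. For every matrix $B$ and every symmetric matrix $D$,*
$$\|B\phi\|_p\le C\|B\|_{\mathrm F},\qquad \|D\|_{\mathrm F}+\|\phi^\top D\phi\|_p\le C\|\phi^\top D\phi\|_1 .$$

Part (c) is the rigorous form of the repulsive force. It says that changing the Gram matrix of the features by $D$ changes their squared norm by at least $c\|D\|_{\mathrm F}$ on average, with no loss in the dimension.

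## 5 Analysis of non-contrastive dynamics

### 5.1 Every stable equilibrium is globally optimal and non-collapsed

**Theorem 1.** *Under Assumptions 1 and 2, the maximizer $u$ is unique, and the following are equivalent for a normalized encoder $f$.*

1. *$f$ is a stable equilibrium.*
2. *$f$ minimizes $\mathcal L_{\cos}$ over all measurable encoders.*
3. *$f(x)=Uu((Ox)_{[n]})$, where $U\in\mathbb R^{h\times n}$ has orthonormal columns and $O$ is an orthogonal matrix commuting with $\Lambda$.*

*Furthermore, there is $k\le n$ with $\lambda_k\ge\lambda_1-C/\sqrt N$ such that $u$ depends only on $x_{[k]}$, $\operatorname{sgn}u_j=\operatorname{sgn}x_j$ for $j\le k$, and $u_j=0$ for $j>k$. The representation satisfies*
$$\|u-Lx\|_2^2\le\frac CN,\qquad \frac{(\operatorname{tr}\operatorname{Cov}u)^2}{\|\operatorname{Cov}u\|_{\mathrm F}^2}\ge\frac NC .$$

The equivalence is exact at finite $d$ and $h$. In particular, every equilibrium of effective dimension below $N/C$ has a direction of negative curvature.

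To prove the theorem, let $\Delta=J(u)-J(f)$. Mixing a fraction $\beta$ of $u$ into $f$ gains $\beta\Delta$, but uses extra output coordinates. Lemma 2 bounds the cost of doing without them, and Lemma 5 shows that this cost is at most $C(\beta^2+\varepsilon^{1/4})\Delta$. Stability then forces $\Delta=0$.

With exact ties, the optimum is explicit.

**Corollary 1.** *In Theorem 1, suppose that $\lambda_1=\dots=\lambda_m$ for some $m\le n$, and that either $m=n$ or $\lambda_{m+1}<\lambda_1-C/\sqrt N$. Then $u=(x_{[m]}/|x_{[m]}|,0)$. At every stable equilibrium, the features are exactly uniform on the unit sphere of an $m$-dimensional subspace.*

The theorem also extends to approximate stability and to separately trained branches.

**Corollary 2.** *Suppose Assumptions 1 and 2 hold.*

(a) *Let $|f_i|=1$ and $\delta_i\to0$. Suppose $\|S_{f_i}f_i\|_2\le\delta_i$ and $\langle v,S_{f_i}v\rangle\ge-\delta_i\|v\|_2^2$ for all $v$ tangent to $f_i$. Then the $L^2$ distance from $f_i$ to the set of global minimizers tends to zero.*

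(b) *Suppose two normalized encoders $q,f$ satisfy the first- and second-order conditions for maximizing $\langle q,Kf\rangle$. Then $q=f$, and $f$ is a global minimizer of $\mathcal L_{\cos}$.*

### 5.2 Cosine-loss dynamics converges under any weight decay

Call $\Phi\in\mathbb R^{h\times d}$ *aligned* if $\Phi x=U\operatorname{diag}(b_1,\dots,b_n)(Ox)_{[n]}$, with all $b_j>0$ and $U,O$ as in Theorem 1. In the isotropic model every full-rank matrix is aligned, by the singular value decomposition. This includes the Gaussian initialization of [1] with probability one.

**Theorem 2.** *Suppose that either Assumptions 1 and 2 hold, or the model is isotropic with arbitrary $d$ and $h$. Let $\Phi$ be aligned and $F_0(x)=\Phi x/|\Phi x|$. Then (1) has a unique global solution, $f_t\to Uu((Ox)_{[n]})$ in $L^2$, and*
$$0\le J(u)-J(f_t)\le\frac{2\rho H_0}{e^{2\rho t}-1}$$
*for a finite $H_0$ independent of $\rho$ and $t$. For $\rho=0$ the bound is $H_0/t$. In the isotropic model, $u=x_{[n]}/|x_{[n]}|$ and*
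$$H_0\le\frac12\log\frac{\frac1n\sum_jb_j^2}{(\prod_jb_j^2)^{1/n}} .$$

Stronger weight decay thus brings the features to the same limit sooner.

### 5.3 Without per-sample normalization the features collapse to rank one

Centering does not explain these results. Consider
$$\mathcal L_{\rm sq}(F)=\tfrac12\mathbb E|F(x)-\mathrm{SG}(F(x')-\mathbb EF)|^2 .$$

**Proposition 1.** *If $\lambda_1>\lambda_2$ and $\mathbb E[F_0x_1]\ne0$, the gradient flow of $\mathcal L_{\rm sq}$ with any weight decay satisfies $F_t/\|F_t\|_2\to ex_1$ for a unit vector $e$. If instead the normalizer $|F(x)|$ in $\mathcal L_{\cos}$ is replaced by the constant $\|F\|_2$, the global minimizers are all nonzero linear maps of the coordinates with $\lambda_j=\lambda_1$.*

An arbitrarily small gap $\lambda_1-\lambda_2$ gives rank one in both cases. On the same data, per-sample normalization gives effective dimension at least $N/C$.

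## 6 Conclusion and limitations

For Gaussian views with many nearly tied leading correlations, centering and feature normalization suffice to determine the representation. Up to symmetry there is one stable state, and it is optimal, high-dimensional and nearly linear in the most invariant latent variables.

Four limitations remain.

- We use population gradients in function space and no predictor. A trained predictor behind a stop gradient gives different dynamics.
- We have not computed $N_0(\tau)$, and our proof would give a large value.
- For initializations that are not aligned, we classify the stable equilibria but do not prove that the flow avoids the unstable ones.
- Spectra with an isolated top are not covered, and non-collapse can fail for them. Indeed, $J(e\operatorname{sgn}x_1)\ge2\lambda_1/\pi$, while $J(f)\le\lambda_1|\mathbb E[fx_1]|^2+\max(\lambda_2,\lambda_1^2)$. For $\lambda_1=0.2$ and $\lambda_2=0.04$, every minimizer has variance above $0.43$ in a single direction.

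# Appendix

## A Technical lemmas

### A.1 Gaussian inequalities

We use the following standard facts.

**(G1)** The Hermite polynomial of multi-index $\alpha$ is an eigenfunction of $T$ with eigenvalue $\prod_j\lambda_j^{\alpha_j}$. Thus $K$ is compact, $0\preceq K\preceq\lambda$, and its kernel consists of the constants. For bounded $\psi$, the function $K\psi$ is real analytic. It vanishes either identically or only on a null set.

**(G2)** Hypercontractivity [24] gives $\|T\psi\|_q\le\|\psi\|_p$ when $1<p\le q$ and $\lambda^2\le(p-1)/(q-1)$. Under Assumption 1,
$$\|T\psi\|_{p+\tau}\le\|\psi\|_p\quad(p\ge3/2),\qquad \|T^{1/2}\psi\|_{2+\tau}\le\|\psi\|_2 .$$
It also gives $\|Y\|_p\le C\|Y\|_1$ for polynomials of degree at most two, and hence $\|Bx\|_p\le C\|B\|_{\mathrm F}$.

**(G3)** Reverse hypercontractivity [25] gives $\|1/T^mW\|_q\le(\mathbb E\sqrt W)^{-2}$ when $W\ge0$, $q>0$ and $\lambda^{2m}\le1/(2+2q)$.

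Both inequalities are usually stated for equal correlations. They extend to $T$ because $T$ is the product of the operator with all correlations equal to $\lambda$ and a Markov operator preserving Gaussian measure.

**(G4)** We have $(\mathbb E|x_{[m]}|)^2\ge m-1$. For symmetric $D$, $\operatorname{Var}(x^\top Dx)=2\|D\|_{\mathrm F}^2$.

### A.2 Helper lemmas

**Lemma 6 (Moment improvement).** *Under Assumption 1, for each $p\ge2$ there is $q=q(p,\tau)$ with the following property. Suppose $w,G\ge0$ and $z>0$ satisfy $\|1/z\|_q\le C_0$ and*
$$zw\le C_0(Tw+\mathbb Ew+G).$$
*Then $\|w\|_p\le C'(\|w\|_{3/2}+\|G\|_{2p})$, where $C'$ depends only on $p,\tau,C_0$.*

*Proof.* Let $3/2\le s\le p$ and $s'=\min(p,s+\tau/2)$. For large enough $q$, Hölder's inequality and (G2) give
$$\|w\|_{s'}\le C_0^2\big(\|Tw\|_{s+\tau}+\|w\|_1+\|G\|_{2p}\big)\le C_0^2\big(2\|w\|_s+\|G\|_{2p}\big).$$
Iterate from $s=3/2$. ∎

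For $\psi\in\mathcal P_j$, put $\psi^\circ=\operatorname{sgn}(x_j)\psi$, which is even in every coordinate. Averaging over the sign of $x_j'$ gives
$$(T\psi)^\circ(x)=\mathbb E[k_j\,\psi^\circ(x')\mid x],\qquad k_j=\tanh\frac{\lambda_j|x_jx_j'|}{1-\lambda_j^2}>0. \tag{5}$$
In particular, $T$ preserves the cone $\{\psi\in\mathcal P_j:\psi^\circ\ge0\}$. The next lemma is the classical ground-state inequality for this kernel.

**Lemma 7.** *Let $\psi,\chi\in\mathcal P_j\cap L^2$ with $\chi^\circ>0$. Then $\langle\psi,T\psi\rangle\le\mathbb E[\psi^2\,T\chi/\chi]$. Equality holds only if $\psi/\chi$ is constant.*

*Proof.* We have
$$2\psi^\circ(x)\psi^\circ(x')\le\psi(x)^2\frac{\chi^\circ(x')}{\chi^\circ(x)}+\psi(x')^2\frac{\chi^\circ(x)}{\chi^\circ(x')},$$
with equality exactly when $\psi/\chi$ agrees at $x$ and $x'$. Multiply by $k_j$ and take expectations. The law of $(x,x')$ is symmetric and has a positive density. ∎

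## B Missing proofs

### Proof of Lemma 1

Put $P=I-ff^\top$ and $g=Kf=\mu f$. Apply stability to $v=\mathbf 1_{\{\mu<0\}}Pe_i$ and sum over $i\in[h]$. Since $K\succeq0$, this gives $\mu\ge0$, so $\mu=|g|$. If $g\equiv0$, then $f$ is constant, and $v=x_1e$ with $e\perp f$ violates stability. Hence $\mu>0$ by (G1).

*A dual form of stability.* Let $\mathcal H=T^{1/2}L^2$, with norm $\|\psi\|_{\mathcal H}=\|T^{-1/2}\psi\|_2$. Take a mean-zero $\mathbb R^h$-valued $\psi\in\mathcal H$, and set $v=P\psi/(\mu+\eta)$ with $\eta>0$. Then
$$\langle v,\psi\rangle^2\le\langle v,Kv\rangle\|\psi\|_{\mathcal H}^2\le\mathbb E[\mu|v|^2]\,\|\psi\|_{\mathcal H}^2\le\langle v,\psi\rangle\|\psi\|_{\mathcal H}^2 .$$
Letting $\eta\downarrow0$ gives
$$\mathbb E[|P\psi|^2/\mu]\le\|\psi\|_{\mathcal H}^2. \tag{6}$$
For a mean-zero scalar $\psi$, apply (6) to $\psi e_i$ and sum over $i$:
$$\mathbb E[\psi^2/\mu]\le\tfrac h{h-1}\|\psi\|_{\mathcal H}^2. \tag{7}$$
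Taking $\psi=x_1,\dots,x_N$ and using Cauchy–Schwarz and (G4), we obtain
$$J(f)=\mathbb E\mu\ge\frac{(\mathbb E|x_{[N]}|)^2}{\mathbb E[|x_{[N]}|^2/\mu]}\ge\lambda_N\Big(1-\frac1N\Big)\Big(1-\frac1h\Big)\ge\lambda-\frac3N .$$

*Translations.* Since $x_1^2+(x_1^2-1)^2\ge3/4$, (7) also gives $\mathbb E[1/\mu]<\infty$. Thus $\mathbb E[|\psi|^2/\mu]$ is a bounded quadratic form on all of $\mathcal H$. The formula
$$\langle Q\psi,\chi\rangle_{\mathcal H}=\mathbb E[\psi^\top P\chi/\mu]$$
therefore defines a bounded self-adjoint operator $Q$.

The Hermite expansion shows that $\partial_jg\in\mathcal H$. Let $\partial_j^*=x_j-\partial_j$, so that $T\partial_j^*=\lambda_j\partial_j^*T$. For every polynomial $\chi$,
$$\langle\partial_jg,\chi\rangle_{\mathcal H}=\lambda_j\langle f,\partial_j^*\chi\rangle=\lambda_j\mathbb E[(\partial_jg)^\top P\chi/\mu].$$
For the last equality, replace $f$ by $g/\sqrt{\mu^2+\eta^2}$ and integrate by parts. The resulting integrand is dominated by the integrable function $|\partial_jg||\chi|/\mu$, so we may let $\eta\downarrow0$. Polynomials are dense in $\mathcal H$, and hence
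$$Q\,\partial_jg=\lambda_j^{-1}\partial_jg. \tag{8}$$

By (6), the form of $Q$ is at most that of the identity on a subspace of codimension $h$. The eigenvectors of $Q$ with eigenvalues above one therefore span at most $h$ dimensions. In each eigenspace of $\Lambda$, choose an orthonormal basis that contains a basis of the kernel of $a\mapsto\partial_ag$. By (8), the ranks of these maps sum to at most $h$. So $g$ depends on at most $h$ of the new coordinates.

Suppose $g$ depends on $x_j$ and not on $x_i$. Then $\psi=x_i\partial_jg$ has mean zero, and (6) reads
$$\lambda_j^{-1}\|\partial_jg\|_{\mathcal H}^2\le\lambda_i^{-1}\|\partial_jg\|_{\mathcal H}^2 .$$
Thus $\lambda_i\le\lambda_j$. After permuting tied coordinates, $f=g/|g|$ depends only on $x_{[n]}$. ∎

### Proof of Lemma 2

Write $f_e=e^\top f$. For each component $\psi_i$, the field $v=\psi_i(e-f_ef)$ is tangent. Since $K\succeq0$ and $0\le\mu\le2$,
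$$0\le\langle v,S_fv\rangle\le\langle\psi_i,S_f\psi_i\rangle-2\langle S_f\psi_i,\psi_if_e^2\rangle+2\mathbb E[\psi_i^2f_e^2].$$
Sum over $i$, and use Hölder's inequality with $\|S_f\psi\|_4\le4\|\psi\|_4$. ∎

### Proof of Lemma 3

The set $\mathcal C$ is closed, bounded and convex in $L^2$, and $J$ is weakly continuous by (G1). So a maximizer $u$ exists. Comparison with $(x_{[N]}/|x_{[N]}|,0)$, keeping only its linear Hermite part, gives
$$J(u)\ge\lambda_N(\mathbb E|x_{[N]}|)^2/N\ge\lambda_N(1-1/N)\ge\lambda-2\varepsilon^2. \tag{9}$$
The first bound is positive, so $\nu=|Tu|$ lies in $(0,1]$ by (G1). It is even in every coordinate. By (5), $\hat u=Tu/\nu$ belongs to $\mathcal C$. Convexity gives
$$J(\hat u)\ge J(u)+2\mathbb E[\nu(1-u^\top\hat u)],$$
which forces $u=\hat u$.

If $u_j\not\equiv0$, then $u_j^\circ>0$ by (5). Lemma 7 with $\chi=u_j$ gives $S_u\succeq0$ on $\mathcal P_j$.

If $u_j\equiv0$, take a bounded $\psi\in\mathcal P_j$ with $\psi^\circ\ge0$. For $t>0$, the normalization of $u+t\psi e_j$ lies in $\mathcal C$, so (3) gives $\langle\psi,S_u\psi\rangle\ge0$. For a general $\psi$, replacing $\psi^\circ$ by $|\psi^\circ|$ does not increase this form, by (5). Density removes the boundedness condition. ∎

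### Proof of Lemma 4

*Near linearity.* Let $\xi=u-Lx$, which is orthogonal to all affine functions. By (G1) and (9),
$$\sum_j(\lambda-\lambda_j)\ell_j^2+\lambda(1-\lambda)\|\xi\|_2^2\le2\varepsilon^2. \tag{10}$$
Put $Y=|Lx|^2-1$. Since $\big||Lx|-1\big|\le|\xi|$, we have $\|Y\|_1\le2\|\xi\|_2$. Then (G2) and (G4) give $\|Y\|_p+\|L^2\|_{\mathrm F}\le C\varepsilon$.

Write $\nu u=\lambda Lx+b$, where $b=T\xi-L(\lambda I-\Lambda)x$. Taking norms gives $|\nu-\lambda|\le|Y|+|b|$. Since $\lambda\xi=(\lambda-\nu)u+b$,
$$\lambda|\xi|\le2T|\xi|+|Y|+2|L(\lambda I-\Lambda)x| .$$
By (10), $\|L(\lambda I-\Lambda)\|_{\mathrm F}\le C\varepsilon$. Lemma 6 with $z=\lambda$ gives $\|\xi\|_p\le C\varepsilon$. It follows that $\|\nu-\lambda\|_p\le C\varepsilon$.

*Negative moments.* Let
$$I=\{j:\ \ell_j>0,\ \|\xi_j\|_2\le\ell_j/5\}.$$
Then $\sum_{j\in I}\ell_j^2\ge1-26\|\xi\|_2^2\ge1/2$. The weights $\pi_j=\ell_j^2/\sum_{i\in I}\ell_i^2$ sum to one over $I$, and each is at most $2\|L^2\|_{\mathrm F}\le C\varepsilon$.

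For $j\in I$, put $y_j=\min(|x_j|,1)$ and $W_j=y_j|u_j|/\ell_j$. Chebyshev's inequality gives
$$\mathbb P(W_j\ge1/2)\ge\mathbb P(|x_j|\ge1)-4/25>0.15 .$$
By (G3), there is an integer $m=m(p,\tau)$ such that $\|1/T^mW_j\|_{2p}\le C$.

Since $\nu\le1$, we have $u_j^\circ\ge(Tu_j)^\circ$. Iterating with (5) gives $(Tu_j)^\circ\ge(T^mu_j)^\circ$. Now apply (5) to $T^m$, whose correlations are $\lambda_j^m$. By concavity of $\tanh$, its kernel is at least $\tanh(\tau^m)\,y_j(x)y_j(x')$. Hence
$$|Tu_j|\ge c\,\ell_j\,y_j\,T^mW_j .$$
The weighted arithmetic–geometric mean inequality yields
$$\nu^2\ge c\sum_{j\in I}\pi_j(y_jT^mW_j)^2\ge c\prod_{j\in I}(y_jT^mW_j)^{2\pi_j}.$$
For large $N$ we have $4p\pi_j\le1$. Independence and Jensen's inequality then give
$$\mathbb E\prod_{j\in I}y_j^{-2p\pi_j}\le\big(\mathbb E\min(|x_1|,1)^{-1/2}\big)^{4p}\le C .$$
Hölder's inequality gives $\mathbb E\prod_{j\in I}(T^mW_j)^{-2p\pi_j}\le C$. By Cauchy–Schwarz, $\mathbb E\nu^{-p}\le C$. ∎

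### Proof of Lemma 5

*Spectrum.* Put $m=\sqrt{\lambda/\nu}$. Lemma 4 gives $\|m-1\|_p\le C\varepsilon$. By (G2) and Hölder's inequality, $(m-1)T^{1/2}$ and $(m-1)K^{1/2}$ have norm at most $C\varepsilon$ on $L^2$. Therefore
$$\|mTm-T\|_{\rm op}+\|mKm-K\|_{\rm op}\le C\varepsilon .$$
The self-adjoint operators $\nu^{-1}T$ and $\nu^{-1}K$ on $L^2(\nu)$ are unitarily equivalent to $mTm/\lambda$ and $mKm/\lambda$. They preserve the parity in each coordinate. Perturbing the spectrum in (G1) gives three facts.

- On $\mathcal P_j$, where $K=T$, the top eigenvalue $\theta_j=\lambda_j/\lambda+O(\varepsilon)$ is simple. The rest of the spectrum is at most $\lambda_j\lambda+C\varepsilon$.
- On the orthogonal complement of all the $\mathcal P_j$, we have $\nu^{-1}K\preceq\lambda+C\varepsilon$.
- There is a function $\omega$, even in every coordinate, with $T\omega=\kappa\nu\omega$, $\kappa=1/\lambda+O(\varepsilon)$ and $\|\omega-1\|_\nu\le C\varepsilon$.

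Lemma 3 gives $\theta_j\le1$. Applying Lemma 6 to
$$\kappa\nu(\omega-1)=T(\omega-1)+1-\kappa\nu$$
gives $\|\omega-1\|_p\le C\varepsilon$.

*A common profile.* Let $\phi_j$ be the $L^2(\nu)$ projection of $x_j\omega$ onto the top eigenspace in $\mathcal P_j$. Set $\zeta=\phi-\omega x$. We claim that the whole vector $\zeta$ is small:
$$\|\zeta\|_p\le C\varepsilon. \tag{11}$$
Define $G_j(x)=\mathbb E[(x_j'-\lambda_jx_j)(\omega(x')-1)\mid x]$. Given $x$, the variables $x_j'-\lambda_jx_j$ are independent and centered, with variance at most one. Bessel's inequality gives $|G|^2\le T[(\omega-1)^2]$, so $\|G\|_p\le C\varepsilon$. Moreover,
$$(\nu^{-1}T-\lambda_j\kappa)(x_j\omega)=G_j/\nu .$$
The number $\lambda_j\kappa$ is at distance at least $c$ from the non-top spectrum on $\mathcal P_j$. Decomposing $x_j\omega=\phi_j-\zeta_j$ and summing over $j$ therefore gives
$$\sum_j(\theta_j-\lambda_j\kappa)^2\|\phi_j\|_\nu^2+c\|\zeta\|_\nu^2\le\mathbb E[|G|^2/\nu]\le C\varepsilon^2 .$$
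In particular $\|\phi_j\|_\nu\ge\|x_j\omega\|_\nu-C\varepsilon\ge c$. Hence $E=\operatorname{diag}(\lambda_j\kappa-\theta_j)$ satisfies $\|E\|_{\mathrm F}\le C\varepsilon$. Finally,
$$\theta_j\nu\zeta_j=T\zeta_j+G_j+\nu\omega(Ex)_j .$$
Since $\theta_j\ge c$, we obtain $\nu|\zeta|\le C(T|\zeta|+|G|+|\omega||Ex|)$. Lemma 6 proves (11).

*Conclusion.* The estimate in (a) follows from (11). A nonzero $u_j$ is an eigenfunction with eigenvalue one, so it is a multiple of $\phi_j$. The multiple is nonnegative because $\mathbb E[u_jx_j]\ge0$ and $\mathbb E[\phi_jx_j]>0$. The first two spectral facts give (b).

The first bound in (c) follows from $\phi=\omega x+\zeta$. For the second, write
$$\phi^\top D\phi-x^\top Dx=(\omega^2-1)x^\top Dx+2\omega\zeta^\top Dx+\zeta^\top D\zeta .$$
By (11), (G2) and (G4), this difference has $L^p$ norm at most $C\varepsilon\|x^\top Dx\|_1$. Also $\|D\|_{\mathrm F}+\|x^\top Dx\|_p\le C\|x^\top Dx\|_1$. For small $\varepsilon$, these two bounds prove (c). ∎

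### Proof of Theorem 1

Let $f$ be stable. By Lemma 1 we may regard it as a stable map on $\mathbb R^n$, and
$$\Delta=J(u)-J(f)\le3\varepsilon^2 .$$

**Step 1: The gap controls the error.** Decompose $f=A\phi+r$, where $A\in\mathbb R^{h\times n}$ and $\mathbb E[\nu r\phi_j]=0$ for all $j$. The $\phi_j$ are orthogonal in $L^2(\nu)$ and have norms at least $c$. Thus $\|A\|_{\mathrm F}+|a|\le C$. Since $|f|=1$ and $J(u)=\mathbb E\nu$,
$$\Delta=\langle f,S_uf\rangle=\sum_j(1-\theta_j)\|\phi_j\|_\nu^2|Ae_j|^2+\langle r,S_ur\rangle .$$
Let $\Theta=\operatorname{diag}(\theta_j)$. Lemma 5 and (4) show that $\Delta\ge0$ and
$$\|A(I-\Theta)\|_{\mathrm F}+\|r\|_{3/2}\le C\sqrt\Delta. \tag{12}$$
Put $D=A^\top A-\operatorname{diag}(a)^2$ and $Z=\phi^\top D\phi$. Since $|u|=1$, we have $Z=|A\phi|^2-1$. Since $|f|=1$, we have $|Z|\le|r|(1+|A\phi|)$. Hölder's inequality gives $\|Z\|_1\le C\sqrt\Delta$, and Lemma 5(c) gives
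$$\|D\|_{\mathrm F}+\|Z\|_{18}\le C\sqrt\Delta. \tag{13}$$
As $h\ge n$, there is a polar decomposition $A=UM$ with $U^\top U=I_n$ and $M=(A^\top A)^{1/2}$. If $\Delta=0$, then $r=0$ and $M=\operatorname{diag}(a)$, so $f=Uu$. This step used only $|f|=1$.

**Step 2: Higher moments of the remainder.** The equilibrium equation reads
$$\mu f=\nu A\phi+b,\qquad b=Kr-\nu A(I-\Theta)\phi .$$
Since $\mu\ge0$, taking norms gives $|\mu-\nu|\le|Z|+|b|$. Also $\nu r=(\nu-\mu)f+b$. Hence
$$\nu|r|\le2T|r|+2\mathbb E|r|+|Z|+2|A(I-\Theta)\phi| .$$
Lemma 6, (12) and (13) yield
$$\|r\|_9\le C\sqrt\Delta,\qquad \|\mu-\nu\|_2\le C\sqrt\Delta\le C\varepsilon. \tag{14}$$

**Step 3: A thin output direction.** Let $\gamma$ be the smallest eigenvalue of $M$. Then $\gamma^2\le\|A\|_{\mathrm F}^2/n\le C\varepsilon^2$. Choose a unit vector $e$ with $|A^\top e|=\gamma$, and write $f_e=e^\top f$ and $r_e=e^\top r$. Lemma 5(c) gives $\|f_e\|_4\le C\gamma+\|r_e\|_4$.

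Because $S_uf_e=(\nu-\mu)f_e$, Lemma 5(b) and (14) give
$$c\|r_e\|_\nu^2\le\langle r_e,S_ur_e\rangle=\langle r_e,S_uf_e\rangle=\mathbb E[(\nu-\mu)r_ef_e]\le C\varepsilon(\gamma+\sqrt\Delta)^2 .$$
By (4) and interpolation,
$$\|r_e\|_4\le\|r_e\|_{3/2}^{1/4}\|r_e\|_9^{3/4}\le C\varepsilon^{1/8}(\gamma+\sqrt\Delta).$$
Therefore
$$\|f_e\|_4^2\le C(\gamma^2+\varepsilon^{1/4}\Delta). \tag{15}$$

**Step 4: The gap vanishes.** For $\beta\in(0,1)$, define
$$w=\begin{pmatrix}\sqrt{1-\beta}\,f\\ \sqrt\beta\,u\end{pmatrix},\qquad B=\begin{pmatrix}\sqrt{1-\beta}\,A\\ \sqrt\beta\operatorname{diag}(a)\end{pmatrix}.$$
Take a polar decomposition $B=VM_\beta$. Then $M_\beta^2=M^2-\beta D$. The symmetric matrix $Y=M_\beta-M$ satisfies $\|Y\|_{\mathrm F}\le C$ and $MY+YM_\beta=-\beta D$. Taking the Frobenius inner product with $Y$ gives
$$\gamma\|Y\|_{\mathrm F}\le\beta\|D\|_{\mathrm F}\le C\beta\sqrt\Delta. \tag{16}$$

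Let $\psi=w-VU^\top f$. It differs from $VY\phi$ by at most $2|r|$ pointwise, so
$$\|\psi\|_4^2\le C(\|Y\|_{\mathrm F}^2+\Delta).$$
The operator $S_f$ annihilates every component of $f$. Hence
$$\langle\psi,S_f\psi\rangle=\langle w,S_fw\rangle=\beta\langle u,S_fu\rangle=\beta(\mathbb E\mu-J(u))=-\beta\Delta .$$
Lemma 2, (15) and (16) now give
$$\beta\Delta\le C(\|Y\|_{\mathrm F}^2+\Delta)(\gamma^2+\varepsilon^{1/4}\Delta)\le C(\beta^2+\varepsilon^{1/4})\Delta .$$
With $\beta=\varepsilon^{1/8}$, this becomes $\Delta\le C\varepsilon^{1/8}\Delta$. For large $N_0$ we conclude that $\Delta=0$. Step 1 then shows that statement 1 implies statement 3.

**Step 5: Equivalence and uniqueness.** As in Lemma 3, $J$ attains its maximum over all maps $\mathbb R^d\to\mathbb R^h$ with $|f|\le1$, and a maximizer has $|f|=1$. By (3) it is stable, so statement 2 implies statement 1, and the maximum equals $J(u)$. Every map in statement 3 has this value, so statement 3 implies statement 2.

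Let $u'$ be another maximizer on $\mathcal C$. Step 1, with $n$ outputs, gives $u'=Uu$ for an orthogonal $U$. The matrix $\mathbb E[u'x^\top]=UL$ is diagonal and nonnegative, and its square is $L^2$. Thus $UL=L$. Since $\ell_j>0$ exactly when $u_j\not\equiv0$, we obtain $u'=u$.

**Step 6: Structure.** By parity, $u$ is centered and its covariance is diagonal with trace one. Lemma 5(a) gives $\mathbb Eu_j^2\le C\ell_j^2$. Both displayed bounds of the theorem follow from Lemma 4.

Let $k$ be the number of nonzero components of $u$, so that $k\ge N/C\ge2$. Since $S_u\succeq0$, the map $u$ is stable as an encoder with $k$ outputs. By Lemma 1, it is invariant under translations orthogonal to a $k$-dimensional subspace carrying the $k$ largest correlations. These translations lie in $\ker L$, which also has codimension $k$, so they fill $\ker L$. Thus $u$ depends only on the coordinates with $u_j\not\equiv0$, and these carry the largest correlations.

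By uniqueness, permuting tied coordinates together with their outputs leaves $u$ unchanged. Hence the nonzero components are $u_1,\dots,u_k$. Their signs are strict by (5). Finally, $\theta_k=1$ gives $\lambda_k\ge\lambda-C\varepsilon$. ∎

### Proof of Corollary 1

We have $u_j=0$ for $j>m$, trivially if $m=n$ and by Theorem 1 otherwise. Let $u^0=(x_{[m]}/|x_{[m]}|,0)\in\mathcal C$. Orthogonal symmetry gives $Tu^0=\nu^0u^0$ for a scalar function $\nu^0$. Lemma 7 with $\chi=u_j^0$ yields
$$J(u)\le\sum_{j\le m}\mathbb E[\nu^0u_j^2]=\mathbb E\nu^0=J(u^0).$$
Equality must hold, so $u_j=c_ju_j^0$ with $c_j\ge0$. The condition $|u|=1$ forces every $c_j=1$. When $m=n$, this argument identifies the maximizer on $\mathcal C$ without Assumption 2. ∎

### Proof of Corollary 2

(a) It suffices to show that every subsequence has a further subsequence converging to a stable equilibrium. By compactness, we may assume $Kf_i\to g=K\bar f$ in $L^2$, with $|\bar f|\le1$. Write $\mu_i=f_i^\top Kf_i$ and $P_i=I-f_if_i^\top$. As in Lemma 1, $\mu_i\ge-\delta_i$. Together with $\|Kf_i-\mu_if_i\|_2\to0$, this gives $\mu_i\to|g|$ and $|g|f_i\to g$ in $L^2$.

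Suppose $g\equiv0$, and take $v_l=x_1P_ie_l$. Then $\sum_l\mathbb E[\mu_i|v_l|^2]\to0$, whereas
$$\sum_l\langle v_l,Kv_l\rangle\ge\lambda\|\mathbb E[x_1^2P_i]\|_{\mathrm F}^2\ge\lambda(h-1)^2/h .$$
This contradicts approximate stability. So $g\ne0$ almost everywhere, and $f_i\to f=g/|g|$ in $L^2$. The limit is an equilibrium. Testing $f_i$ with $P_iv$, for bounded $v$ tangent to $f$, shows that it is stable.

(b) The first-order conditions are $Kf=\mu_1q$ and $Kq=\mu_2f$. Varying one branch at a time gives $\mu_1,\mu_2\ge0$. Then
$$0\le\langle q-f,K(q-f)\rangle=-\tfrac12\mathbb E[(\mu_1+\mu_2)|q-f|^2]\le0 .$$
Thus $q-f$ is constant. If it is nonzero, then $\mu_1=\mu_2=0$ and both maps are constant. Perturbing both by $x_1e$, with $e\perp q,f$, then violates the second-order condition. So $q=f$. Varying the branches together shows that $f$ is stable, and Theorem 1 applies. ∎

### Proof of Theorem 2

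Use the time $s=(e^{2\rho t}-1)/(2\rho)$, or $s=t$ if $\rho=0$. Since $|F_0|=1$, equation (2) becomes
$$\partial_sf=Kf-(f^\top Kf)f .$$
This vector field is locally Lipschitz on $L^\infty$ and preserves $|f|=1$. The solution is therefore unique and global.

The field also preserves the closed subspace of maps $U\tilde f((Ox)_{[n]})$ with $\tilde f_j\in\mathcal P_j$. We may thus drop $U$ and $O$ and work on $\mathbb R^n$. There $Kf=Tf$ and $|\mu|\le1$. The function $y=e^sf_j$ solves $\partial_sy=Ty+(1-\mu)y$. By (5) and Picard iteration, $f_j^\circ(s)\ge e^{-s}f_j^\circ(0)>0$. Hence $f(s)\in\mathcal C$ and $J(f(s))\le J(u)$.

Define
$$H(s)=\mathbb E\sum_ju_j^2\log\frac{|u_j|}{|f_j(s)|},\qquad H_0=H(0).$$
At each input, $(u_j^2)_j$ and $(f_j^2)_j$ are probability vectors, so $H\ge0$. Also $H_0<\infty$, because $\log|x_j|$ and $\log|\Phi x|$ are integrable.

Pointwise, $\partial_s\log|f_j|=Tf_j/f_j-\mu$, and the first term is nonnegative. Tonelli's theorem and Lemma 7 give
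$$H_0-H(s)=\int_0^s\Big(\sum_j\mathbb E\Big[u_j^2\frac{Tf_j}{f_j}\Big]-J(f)\Big)ds'\ge\int_0^s\big(J(u)-J(f)\big)\,ds' .$$
Since $\frac d{ds}J(f)=2\|Kf-\mu f\|_2^2\ge0$, we obtain $J(u)-J(f(s))\le H_0/s$. This is the stated rate.

Every weak limit point of $f(s)$ lies in $\mathcal C$ and maximizes $J$ there. The maximizer is unique, by Theorem 1 or by the proof of Corollary 1. Thus $f(s)\to u$ weakly, and equality of norms makes the convergence strong.

In the isotropic model, $u=x/|x|$ and $u_j/f_j(0)=|\operatorname{diag}(b)u|/b_j$. Therefore
$$H_0=\mathbb E\log|\operatorname{diag}(b)u|-\frac1n\sum_j\log b_j ,$$
and Jensen's inequality gives the last claim. ∎

### Proof of Proposition 1

The flow of $\mathcal L_{\rm sq}$ is $\dot F=(K-1-\rho)F$. If $\lambda_1>\lambda_2$, then by (G1) the top eigenvalue of $K$ is simple, with eigenfunction $x_1$. Hence $e^{(1+\rho-\lambda_1)t}F_t\to\mathbb E[F_0x_1]\,x_1$ in $L^2$.

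With the constant normalizer, the loss is $-\langle F,KF\rangle/\|F\|_2^2$. It is minimized exactly when every component of $F$ lies in the top eigenspace of $K$. ∎
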